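# A short proof of quantitative stability of the ERM formulation for a class of stochastic linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability theorem of Liu, Li and Xu for the expected residual minimization (ERM) formulation of a stochastic linear variational inequality. As in their work, the coefficients are affine in the random vector, the mean matrix is positive definite, and the regularization parameter is less than twice the smallest eigenvalue of its symmetric part. First, we bound the relative change of the objective function, on the whole feasible set, by the second order Fortet–Mourier distance. Next, we read off from this bound the existence of solutions and the stability of optimal values and solution sets under small perturbations. Their boundedness hypothesis on a projection is not needed. Last, under the same assumptions, we sharpen the estimate for the solutions to a linear one.

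*2020 Mathematics Subject Classification.* 90C15, 90C33.

*Key words and phrases.* Stochastic variational inequality, expected residual minimization, regularized gap function, Fortet–Mourier metric, quantitative stability.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector with distribution $P$ on $\Xi\subseteq\mathbb R^l$. Write $F(x,\xi):=M(\xi)x+q(\xi)$, where $M(\xi)\in\mathbb R^{n\times n}$ and $q(\xi)\in\mathbb R^n$. The stochastic linear variational inequality asks for $x^*\in S$ with

$$
(x-x^*)^TF(x^*,\xi)\ge 0\quad\text{for all }x\in S,\ \text{almost surely.}\tag{1}
$$

Such a point rarely exists. The ERM approach, introduced by Chen and Fukushima [2] and applied to (1) in [1, 10], replaces (1) by

$$
\min_{x\in S}\ f_P(x):=\mathbb E_P[f(x,\xi)].\tag{2}
$$

Here $f$ is Fukushima's regularized gap function [4] with parameter $\alpha>0$:

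$$
f(x,\xi):=\max_{y\in S}\Big\{(x-y)^TF(x,\xi)-\frac\alpha2\|x-y\|^2\Big\}.\tag{3}
$$

In practice $P$ is known only approximately, so one wants to know how (2) responds when $P$ is replaced by a nearby distribution $Q$. The standard framework for this question is the method of probability metrics of Rachev and Römisch [11]. See [6, 14] for two-stage stochastic variational inequalities and [5] for a distributionally robust form of (2). For problem (2) itself, the answer is the main theorem of Liu, Li and Xu [9, Theorem 3.7], which bounds the changes in the optimal value and the solution set in terms of the Fortet–Mourier metric $\zeta_2$.

Their proof, the only one we know of, has two parts. The first shows that the perturbed problem has bounded level sets. It uses convergence of the mean coefficients, an eigenvalue perturbation theorem, persistence of positive definiteness and solvability of the mean variational inequality. The second estimates $f_Q-f_P$ on a ball, term by term, through a projection formula for the maximizer in (3). That projection is assumed to be bounded uniformly in $\xi$.

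Our contribution is to replace both parts by the single inequality

$$
|f_Q(x)-f_P(x)|\le C\,\zeta_2(P,Q)\,\big(1+f_P(x)\big)\qquad\text{for all }x\in S.
$$

It holds for affine coefficients with a positive definite mean matrix and $\alpha$ in the range used in [9] (Assumptions 3.1 and 3.2 below), and it follows from two choices of $y$ in (3). Since it is valid on all of $S$, the perturbed problem needs no separate analysis and no ball has to be chosen. We obtain the full theorem without the assumption on the projection. As a complement, we show that under the same assumptions the solutions move by $O(\zeta_2(P,Q))$. The separate results of [9] on sample average approximation are not revisited.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\mathbb B$ is the closed unit ball, and $d(x,A):=\inf_{a\in A}\|x-a\|$. We write $\mathcal P(\Xi)$ for the set of Borel probability measures on $\Xi$ and $\Pi_S$ for the Euclidean projection onto $S$.

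Section 2 recalls the definitions. Section 3 contains the entire proof of the stability theorem. Section 4 gives the linear rate, and Section 5 concludes.

## 2. Preliminaries

Distances between distributions are measured as follows.

**Definition 2.1** ([11])**.** Let $\mathcal G$ be the set of functions $g:\Xi\to\mathbb R$ such that

$$
|g(\xi)-g(\eta)|\le\max\{1,\|\xi\|,\|\eta\|\}\,\|\xi-\eta\|\qquad\text{for all }\xi,\eta\in\Xi.
$$

The *second order Fortet–Mourier metric* is

$$
\zeta_2(P,Q):=\sup_{g\in\mathcal G}\big|\mathbb E_P[g(\xi)]-\mathbb E_Q[g(\xi)]\big|.
$$

The supremum is over those $g$ for which the difference is defined in $[-\infty,+\infty]$. For measures with finite second moments, this is all of $\mathcal G$. A larger weight, such as $\max\{1,\|\xi\|^2,\|\eta\|^2\}$, gives a larger metric, so our theorems also hold for that convention.

Taking $y=x$ in (3) shows that $f(x,\xi)\ge0$ for $x\in S$. As in [9], we assume throughout that $M$ and $q$ are $P$-integrable and that $f_P$ is finite on $S$. Since $f\le\|F\|^2/(2\alpha)$, this is the case when $\mathbb E_P[(\|M(\xi)\|+\|q(\xi)\|)^2]<\infty$.

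For $Q\in\mathcal P(\Xi)$ and $x\in S$, put $f_Q(x):=\mathbb E_Q[f(x,\xi)]\in[0,+\infty]$. Let $v(Q)$ be the infimum of $f_Q$ over $S$, and let $S_Q^*$ be the set of minimizers. The *growth function* of (2) is

$$
\psi_P(\pi):=\inf\{f_P(x)-v(P):\ x\in S,\ d(x,S_P^*)\ge\pi\},\qquad\pi\ge0.
$$

Its generalized inverse and the *conditioning function* are

$$
\psi_P^{-1}(t):=\sup\{\pi\ge0:\psi_P(\pi)\le t\},\qquad\Psi_P(t):=t+\psi_P^{-1}(2t),\qquad t\ge0.
$$

By definition $\psi_P(d(x,S_P^*))\le f_P(x)-v(P)$ for $x\in S$. Hence

$$
f_P(x)-v(P)\le2t\quad\Longrightarrow\quad d(x,S_P^*)\le\Psi_P(t).\tag{4}
$$

This is the usual passage from values to solutions, as in [9, 11].

## 3. Existence of solutions and quantitative stability analysis

We keep the following hypotheses of [9, Theorem 3.7]. Put $\bar M_P:=\mathbb E_P[M(\xi)]$ and $\bar q_P:=\mathbb E_P[q(\xi)]$, and let $\mu_P$ be the smallest eigenvalue of $(\bar M_P+\bar M_P^T)/2$.

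**Assumption 3.1.** The matrix $\bar M_P$ is positive definite and $0<\alpha<2\mu_P$. We write $\gamma:=\mu_P-\alpha/2>0$.

**Assumption 3.2.** $M(\xi)=M_0+\sum_{i=1}^l\xi_iM_i$ and $q(\xi)=q_0+\sum_{i=1}^l\xi_iq_i$ for fixed $M_i\in\mathbb R^{n\times n}$ and $q_i\in\mathbb R^n$.

Set $K:=\sum_{i=0}^l(\|M_i\|+\|q_i\|)$ and $w(x):=K(1+\|x\|)$. By the triangle inequality,

$$
\|F(x,\xi)\|\le w(x)\max\{1,\|\xi\|\},\qquad\|F(x,\xi)-F(x,\eta)\|\le w(x)\|\xi-\eta\|.\tag{5}
$$

The idea of the next lemma is that the error $f_Q-f_P$ grows at most quadratically in $x$, while $f_P$ grows at least quadratically.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, the level sets $\{x\in S:f_P(x)\le c\}$ are bounded, and there is $C>0$ such that*

$$
|f_Q(x)-f_P(x)|\le C\,\zeta_2(P,Q)\,\big(1+f_P(x)\big)\qquad\text{for all }x\in S,\ Q\in\mathcal P(\Xi).\tag{6}
$$

*Proof.* Let $x\in S$ and $\xi,\eta\in\Xi$, and let $y$ attain the maximum in (3) for $(x,\xi)$. Since this maximum is nonnegative, the Cauchy–Schwarz inequality gives $\|x-y\|\le\frac2\alpha\|F(x,\xi)\|$. Using the same $y$ in (3) for $(x,\eta)$, and then (5), we get

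$$
f(x,\xi)-f(x,\eta)\le(x-y)^T\big(F(x,\xi)-F(x,\eta)\big)\le\frac2\alpha w(x)^2\max\{1,\|\xi\|\}\,\|\xi-\eta\|.
$$

Exchanging $\xi$ and $\eta$ shows that $f(x,\cdot)\in\frac2\alpha w(x)^2\,\mathcal G$. Therefore

$$
|f_Q(x)-f_P(x)|\le\frac2\alpha w(x)^2\,\zeta_2(P,Q).\tag{7}
$$

Now fix any $a\in S$, take $y=a$ in (3), and integrate:

$$
f_P(x)\ge(x-a)^T(\bar M_Px+\bar q_P)-\frac\alpha2\|x-a\|^2\ge\gamma\|x\|^2-b(1+\|x\|),
$$

where $b$ does not depend on $x$. Thus $f_P(x)\ge\frac\gamma2\|x\|^2$ for all $x\in S$ of large norm, and the level sets are bounded. Since also $f_P\ge0$, the ratio $w(x)^2/(1+f_P(x))$ is bounded on $S$. Hence (7) gives (6). $\square$

We can now prove the main theorem of [9].

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, there are $L,\tau>0$ such that, for every $Q\in\mathcal P(\Xi)$ with $\zeta_2(P,Q)<\tau$, the set $S_Q^*$ is nonempty and compact, and*

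$$
|v(P)-v(Q)|\le L\,\zeta_2(P,Q),\tag{8}
$$

$$
S_Q^*\subseteq S_P^*+\Psi_P\big(L\,\zeta_2(P,Q)\big)\,\mathbb B.\tag{9}
$$

*Proof.* Take $\tau:=1/(2C)$ and $L:=2C(1+v(P))$, and put $\delta:=C\zeta_2(P,Q)<\frac12$. Then (6) reads

$$
(1-\delta)(1+f_P)\le1+f_Q\le(1+\delta)(1+f_P)\qquad\text{on }S.\tag{10}
$$

So $f_Q$ is finite and, like $f_P$, has bounded level sets. It is lower semicontinuous by Fatou's lemma, because each $f(\cdot,\xi)$ is a nonnegative supremum of continuous functions on $S$. Hence $S_Q^*$ is nonempty and compact. This includes the case $Q=P$.

Taking infima in (10) gives $|v(Q)-v(P)|\le\delta(1+v(P))$, which implies (8).

Finally, for $x\in S_Q^*$ we have

$$
(1-\delta)(1+f_P(x))\le1+v(Q)\le(1+\delta)(1+v(P)),
$$

and therefore

$$
f_P(x)-v(P)\le\frac{2\delta}{1-\delta}\,(1+v(P))\le2L\,\zeta_2(P,Q).\tag{11}
$$

By (4) and the compactness of $S_P^*$, this proves (9). $\square$

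**Remark 1.** Let $H(x,\xi):=\Pi_S(x-\alpha^{-1}F(x,\xi))$. The theorem in [9] assumes in addition that $H$ is bounded on $(S\cap r\mathbb B)\times\Xi$; see [9, Assumption 3.2 (ii)]. We have not used this condition, and it fails in Example 1 below. The argument in [9] also needs one radius $r$ with $S_Q^*\subseteq r\mathbb B$ for all nearby $Q$, because its constant $L$ depends on $r$. No such radius enters the proof above.

**Remark 2.** The boundedness of the level sets of $f_P$ is due to Luo and Lin [10]. Our proof of it uses the same test-point idea, with an arbitrary point of $S$ in place of the solution of the mean variational inequality. Relative bounds such as (6) and (10) are a familiar device elsewhere, for instance for perturbations of quadratic forms [7, Chapter VI] and for randomized least squares [12]. Reusing a maximizer to compare two maxima is also standard. The simplification lies in observing that (3) yields such a relative bound on all of $S$.

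## 4. Rate of convergence

This section is a complement and is not needed for Theorem 3.2. We show that the conditioning function in (9) can be replaced by a linear function.

Convexity of ERM objectives built from regularized gap functions is studied in [1, 3], and for the deterministic affine case see [8]. We claim no novelty for that step. We combine it with Shapiro's method [13], which compares quadratic growth with the Lipschitz constant of the difference of the two objectives. We use one classical fact.

**Proposition 1** ([4])**.** *For each $\xi$, the function $f(\cdot,\xi)$ defined by (3) is continuously differentiable on $\mathbb R^n$, and*

$$
\nabla_xf(x,\xi)=F(x,\xi)+(M(\xi)^T-\alpha I)\,u(x,\xi),\qquad u(x,\xi):=x-H(x,\xi).
$$

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\tau$ be as in the proof of Theorem 3.2. Then (2) has a unique solution $x_P$, and there is $L'>0$ such that*

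$$
\|x-x_P\|\le L'\,\zeta_2(P,Q)\qquad\text{whenever }\zeta_2(P,Q)<\tau\text{ and }x\in S_Q^*.
$$

*Proof.* For fixed $y$, the expression in braces in (3) equals $x^T(M(\xi)-\frac\alpha2I)x$ plus an affine function of $x$. Taking the maximum over $y$ and integrating shows that $f_P(x)-x^T(\bar M_P-\frac\alpha2I)x$ is convex on $S$. Hence so is $f_P(x)-\gamma\|x\|^2$. For $x_P\in S_P^*$, $x\in S$ and $0<t<1$, it follows that

$$
v(P)\le f_P\big((1-t)x_P+tx\big)\le(1-t)v(P)+tf_P(x)-\gamma t(1-t)\|x-x_P\|^2.
$$

Subtracting $v(P)$, dividing by $t$ and letting $t\downarrow0$ gives

$$
\gamma\|x-x_P\|^2\le f_P(x)-f_P(x_P)\qquad\text{for all }x\in S.\tag{12}
$$

In particular, $x_P$ is the only solution.

The set $D:=\{z\in S:f_P(z)\le v(P)+2L\tau\}$ is bounded, convex and independent of $Q$. By (11), it contains $x_P$ and $S_Q^*$. Let $z\in D$ and $\xi,\eta\in\Xi$, and put $m:=\max\{1,\|\xi\|,\|\eta\|\}$. Since $\Pi_S$ is nonexpansive and fixes $z$, (5) gives

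$$
\|u(z,\xi)\|\le\frac{w(z)}\alpha\,m,\qquad\|u(z,\xi)-u(z,\eta)\|\le\frac{w(z)}\alpha\,\|\xi-\eta\|.
$$

Also $\|M(\xi)-M(\eta)\|\le K\|\xi-\eta\|$ and $\|M(\eta)\|\le Km$. By Proposition 1,

$$
\|\nabla_xf(z,\xi)-\nabla_xf(z,\eta)\|\le\Big(1+\frac{Km}\alpha+\frac{Km+\alpha}\alpha\Big)w(z)\|\xi-\eta\|\le L_1m\|\xi-\eta\|,
$$

where $L_1:=2(1+K/\alpha)\sup_Dw$.

Now let $x\in S_Q^*$ and $g:=f(x,\cdot)-f(x_P,\cdot)$. Integrating the last estimate along the segment from $x_P$ to $x$ shows that $g\in L_1\|x-x_P\|\,\mathcal G$. Moreover $\mathbb E_Q[g]\le0$, because $x$ minimizes $f_Q$. By (12),

$$
\gamma\|x-x_P\|^2\le\mathbb E_P[g]\le\mathbb E_P[g]-\mathbb E_Q[g]\le L_1\|x-x_P\|\,\zeta_2(P,Q).
$$

The assertion follows with $L':=L_1/\gamma$. $\square$

**Example 1.** Let $S=\Xi=\mathbb R$, $F(x,\xi)=x-\xi$ and $\alpha=1$, and let $P$ be the standard normal distribution. Assumptions 3.1 and 3.2 hold. However, $H(x,\xi)=\xi$ is unbounded, so [9, Theorem 3.7] does not apply.

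Here $f(x,\xi)=\frac12(x-\xi)^2$ and $x_P=0$. For $0<t\le1$, let $Q_t$ be the distribution of $\xi+t$. Then $S_{Q_t}^*=\{t\}$ and

$$
t\le\zeta_2(P,Q_t)\le t\,\mathbb E_P[1+|\xi|]\le2t,
$$

where the lower bound comes from $g(\xi)=\xi$. Thus the linear order in Theorem 4.1 cannot be improved in general.

## 5. Conclusions

For affine coefficients, a positive definite mean matrix and $0<\alpha<2\mu_P$, a small Fortet–Mourier perturbation of $P$ changes $1+f_P$ by a factor that is uniformly close to one on $S$. Existence of solutions and both stability estimates of [9] follow directly from this fact, with no boundedness assumption on the projection. A further argument using strong convexity gives a linear rate for the solutions.
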